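# A Half-Batch Barrier for Stabilizing High-Dimensional Bilinear GANs with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The Brownian Motion Controller (BMC) of Luo et al. (2023) stabilizes Dirac-GANs with zero-mean noise that acts continuously on the whole state. In training, the noise acts once per step and on a minibatch. We determine how much stabilization survives for bilinear Wasserstein GANs with simultaneous updates, a fixed learning rate $h$, and batches that contain each coordinate independently with probability $r\in(0,1)$. We allow every controller that adds conditionally centered Gaussian noise on the batch, with any gain, covariance and memory. For exact gradients and couplings of norm at most one, the best worst-case almost sure growth rate tends, as the dimension grows, to

$$\tfrac12\log(1+h^2)+\tfrac12\min_{\alpha\ge0}\mathbb E\log\big(1-r+r(1+\alpha\xi)^2\big),\qquad \xi\sim N(0,1).$$

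A discrete form of BMC attains this limit. The second term vanishes exactly when $r\le 1/2$. In that range we construct games on which every such controller diverges almost surely from every nonequilibrium state. The same threshold holds when the gradient is also sampled.

## 1. Introduction

**Table 1.** Almost sure behavior under noise-based control.

| Game | Time | Batch fraction | Outcome |
|---|---|---|---|
| Dirac-GANs (Luo et al., 2023) | continuous | $1$ | BMC converges at large gain |
| Decoupled Dirac-WGANs (Theorem 5.1) | small $h$ | any | tuned BMC converges |
| Any bilinear game (Theorem 4.3) | small $h$ | $r>1/2$ | tuned BMC converges |
| Large games satisfying Assumption 6.1 (Theorem 6.3) | any fixed $h$ | $r\le1/2$ | **every Gaussian controller diverges** |

Generative adversarial networks (Goodfellow et al., 2014) are trained by letting two players follow their gradients. These dynamics can fail to converge even on the two-parameter Dirac-GAN (Mescheder et al., 2018).

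Luo et al. (2023) proposed to cure this with multiplicative noise. Their analysis of BMC gives global exponential stability for Dirac-GANs in continuous time. For general GANs they regard the values of the networks on individual samples as the state, and they inject the noise through per-sample penalties. They leave discrete time for future work.

Three things therefore separate their theorem from the algorithm: time is discrete, the dimension is large, and a step perturbs only the sampled coordinates. One might hope to compensate with a larger gain, higher-order terms, or an adaptive covariance.

In this work, we show for bilinear games that none of these improves the worst-case rate in the high-dimensional limit. We compute the optimal rate over all Gaussian noise controllers and find that the linear term of BMC already attains it. When the batch fraction is at most one half, no controller in the class converges on our examples. This holds even if it knows the game, the equilibrium, the entire past and the current batch.

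## 2. Related Work

**Stabilization by Noise.** The classical theory is due to Arnold et al. (1983) and Mao (1994), with nonlinear extensions by Appleby et al. (2008) and Wu and Hu (2009). Higham et al. (2007) study when discretization preserves stability. Mao's sufficient condition asks the radial part of the noise to carry more than half of its variance. Our upper bound is a discrete version of that calculation, and our contribution is the converse for all controllers. Evans et al. (2013) show that dispersal can defeat noise-induced decay in positive systems with a fixed noise covariance.

**Control with Random Actuation.** For scalar systems with random actuator gain $B$, Ranade and Sahai (2019) identify the optimal logarithmic contraction as $\max_d-\mathbb E\log|1+dB|$. This is the closest precedent for our formula. For a Gaussian gain that is active with probability $r$, their quantity is positive for every $r>0$. Vector results such as Elia (2005) and Arya et al. (2021) concern second moments, which centered noise cannot reduce in our model.

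**Minibatches in Games.** Chavdarova et al. (2019) also identify samples with coordinates. They show that stochastic extragradient diverges in mean square on a decoupled bilinear game when batches contain at most half of the data. Our theorem concerns almost sure behavior and a whole class of controllers. It also needs different games, since noise does stabilize decoupled ones.

**Other Controllers for GANs.** Xu et al. (2020) and Luo et al. (2026) use deterministic feedback. Shugart and Altschuler (2025) use negative stepsizes linked in pairs. These methods do not add conditionally centered noise, so our bound does not apply to them.

## 3. Formulating Minibatch Training as a Dynamical System

Consider the unconstrained Wasserstein objective

$$\min_{\theta\in\mathbb R^m}\max_{\phi\in\mathbb R^m}\ \langle\phi,\,c-M\theta\rangle ,$$

where $M$ is invertible and $\|M\|\le1$. Here $\phi_i$ is the discriminator's value on sample $i$, $c$ describes the data, and the generator has one coordinate $\theta_j$ per latent code. The case $m=M=1$ is the Dirac-WGAN. Put $n=2m$ and

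$$X=\begin{pmatrix}\phi\\ \theta-M^{-1}c\end{pmatrix},\qquad A=\begin{pmatrix}0&-M\\ M^\top&0\end{pmatrix},\qquad T=I+hA .$$

The gradient field is $AX$ and the equilibrium is $X=0$.

The batch at step $k$ is a vector $\chi_k\in\{0,1\}^n$ with independent entries of mean $r\in(0,1)$. Controlled training is

$$X_{k+1}=X_k+hP_kAX_k+\zeta_k, \tag{1}$$

where $\zeta_k$ is the injected noise. We treat two gradient models:

- **Exact gradients:** $P_k=I$. We put $T_0=T$.
- **Sampled gradients:** $P_k=\operatorname{diag}(\chi_k)$. We put $T_0=I$.

In both models, coordinates outside the batch are updated by $T_0$. We write $|\cdot|$ for the Euclidean norm and $\odot$ for the entrywise product.

## 4. Noise-based Controllers on a Minibatch

### 4.1 Preliminary

Let $\mathcal F_k\subset\mathcal G_k\subset\mathcal F_{k+1}$ describe the information before and after batch $k$ is drawn. The state $X_k$ is $\mathcal F_k$-measurable. The batch $\chi_k$ is $\mathcal G_k$-measurable and independent of $\mathcal F_k$.

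**Definition 4.1.** A *Gaussian controller* chooses noise $\zeta_k$ that vanishes outside the batch and, given $\mathcal G_k$, is centered Gaussian with an arbitrary $\mathcal G_k$-measurable covariance $\Sigma_k$.

The class contains the Euler step of any Itô noise controller restricted to the batch. For BMC this step is $\sqrt h(\varrho_1\xi_k+\varrho_2|X_k|^\beta\xi_k')\,\chi_k\odot X_k$, with independent standard normals $\xi_k,\xi'_k$.

**Definition 4.2.** The *rate* of a controller on a game is the least $\mathcal R$ such that $\limsup_k k^{-1}\log|X_k|\le\mathcal R$ almost surely for every $X_0\ne0$.

### 4.2 Discrete Brownian Motion Controller

We apply the linear term of BMC after the gradient step:

$$\zeta_k=\alpha\,\xi_k\,\chi_k\odot TX_k . \tag{2}$$

For $a\in(0,1]$ let $b=\sqrt{1+a^2h^2}$. Let $b_0=b$ for exact gradients and $b_0=1$ for sampled gradients. Define

$$\Theta_a(\eta)=(1-r)b_0^2+rb^2(1+\eta)^2,\qquad \Lambda(a)=\tfrac12\min_{\alpha\ge0}\mathbb E\log\Theta_a(\alpha\xi).$$

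The minimum exists because the expectation is continuous in $\alpha$ and tends to infinity.

**Theorem 4.3.** (Proof in Appendix A) In both gradient models:

1. For the $\alpha$ attaining $\Lambda(1)$, controller (2) has rate at most $\Lambda(1)$, for every $m$ and every $\|M\|\le1$.
2. If $r>1/2$, then $\Lambda(1)\le h^2/2-(2r-1)^2/12$.
3. If $r\le1/2$, then $\Lambda(a)>0$ for all $a,h>0$. With exact gradients, $\Lambda(a)=\frac12\log(1+a^2h^2)$.

## 5. Stability Analysis for Dirac-GANs

The bound of Theorem 4.3 gives no stability when $r\le1/2$. On Dirac-GANs the controller works regardless.

**Theorem 5.1.** (Proof in Appendix A) For every $r\in(0,1)$ there are $\alpha,h_0>0$ such that (2) has negative rate on the game $M=I$, for all $m$, all $h\le h_0$, and both gradient models.

A lower bound must therefore use the coupling between many coordinates.

## 6. The Limit of Noise-based Control for General Bilinear GANs

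### 6.1 Delocalized Games

**Assumption 6.1.** The games $M=M_m$ have singular values in $[a,1]$ for a fixed $a>0$. There is a symmetric probability measure $\nu$ on $[-1,1]$ with infinite support such that, for each fixed integer $l\ge0$,

$$\max_{i,j}\big|(A^l-\nu_lI)_{ij}\big|=o\big(1/\sqrt{\log n}\big),\qquad \nu_l=\int(\mathrm i\omega)^l\,d\nu(\omega).$$

**Proposition 6.2.** (Proof in Appendix B) Let $D$ be the diagonal matrix of the $j/m$-quantiles, $1\le j\le m$, of a probability measure on $[a,1]$ with infinite support. Let $U,U'$ be independent Haar orthogonal matrices. Then $M=UDU'^\top$ satisfies Assumption 6.1 almost surely.

Since $a$ may be close to $1$, these games can be almost perfectly conditioned.

### 6.2 A Lower Bound for Every Gaussian Controller

**Theorem 6.3.** (Proof in Appendix C) Let Assumption 6.1 hold. Fix $h>0$, $r\in(0,1)$, $\varepsilon>0$ and either gradient model. There is $m_0$ such that for $m\ge m_0$, every Gaussian controller and every $X_0\ne0$ satisfy

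$$\liminf_{k\to\infty}\frac{\log|X_k|}{k}\ \ge\ \Lambda(a)-\varepsilon\qquad\text{a.s.}$$

With exact gradients, one $m_0$ serves all $r\le1/2$.

**Corollary 6.4.** (Proof in Appendix D) For fixed $h$ and $r$,

$$\lim_{m\to\infty}\ \sup_{\|M\|\le1}\ \inf_{\text{Gaussian controllers}}\mathcal R=\Lambda(1).$$

This limit is negative for some learning rate if and only if $r>1/2$.

**Corollary 6.5.** (Proof in Appendix D) Let Assumption 6.1 hold, fix $h,r$ with $\Lambda(a)>0$, and let $m$ be large. Replace $AX_k$ in (1) by $f(X_k)$, where $f$ is measurable and $f(x)=Ax+o(|x|)$ at $0$. Under any Gaussian controller, the event that $X_k\to0$ without hitting $0$ exactly has probability zero.

The difficulty in Theorem 6.3 is that noise can shrink a state concentrated on few coordinates, and a controller may try to create such states. We separate nearly sparse inputs from spread ones, a device borrowed from Rudelson and Vershynin (2008).

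A nearly sparse random input can rarely be cancelled by later bounded, nearly sparse inputs. Cancellation would make a nonzero analytic function almost vanish on the spectrum. A spread input instead correlates the state with a test vector whose entries are all small. Each later batch covers a fraction $r$ of that vector, and we update it to certify a growth factor $\sqrt{\Theta_a(\eta)}$ for some centered Gaussian $\eta$.

Neither condition on the noise law can simply be dropped. The biased input $-\chi_k\odot TX_k$ multiplies the second moment by at most $(1-r)(1+h^2)$, so it works for any $r$ when $h$ is small. The centered two-point input $\pm\chi_k\odot TX_k$ eventually sends the state exactly to zero, when a full batch coincides with the minus sign.

## 7. Conclusion and Discussion

On worst-case bilinear games in the high-dimensional limit, discrete BMC is optimal among Gaussian noise controllers. It can stabilize them only when batches cover more than half of the coordinates. This is consistent with the theorem of Luo et al. (2023), because Dirac-GANs do not exhibit the obstruction.

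**Limitations and Future Directions.** Our model has one coordinate per sample. It covers neither weight sharing nor Adam, so it makes no prediction about their image experiments. Our proof gives no explicit $m_0$, and we do not know whether dimension polynomial in $1/h$ suffices.

## References

- Appleby, Mao, Rodkina. Stabilization and destabilization of nonlinear differential equations by noise. *IEEE Trans. Automat. Control*, 2008.
- Arnold, Crauel, Wihstutz. Stabilization of linear systems by noise. *SIAM J. Control Optim.*, 1983.
- Arya, Chiu, Ranade. Stabilizability of vector systems with uniform actuation unpredictability. arXiv:2105.04652, 2021.
- Chavdarova, Gidel, Fleuret, Lacoste-Julien. Reducing noise in GAN training with variance reduced extragradient. *NeurIPS*, 2019.
- Evans, Ralph, Schreiber, Sen. Stochastic population growth in spatially heterogeneous environments. *J. Math. Biol.*, 2013.
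- Goodfellow et al. Generative adversarial nets. *NeurIPS*, 2014.
- Higham, Mao, Yuan. Almost sure and moment exponential stability in the numerical simulation of stochastic differential equations. *SIAM J. Numer. Anal.*, 2007.
- Luo, Zhu, Chen, Zhu. Stabilizing GANs' training with Brownian motion controller. *ICML*, 2023.
- Luo, Chen, Zhu. Controlled-Minimax: Stabilizing adversarial optimization via control theory. arXiv:2610.12915, 2026.
- Mao. Stochastic stabilization and destabilization. *Systems Control Lett.*, 1994.
- Mescheder, Geiger, Nowozin. Which training methods for GANs do actually converge? *ICML*, 2018.
- Ranade, Sahai. Control capacity. *IEEE Trans. Inform. Theory*, 2019.
- Elia. Remote stabilization over fading channels. *Systems Control Lett.*, 2005.
- Rudelson, Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.*, 2008.
- Shugart, Altschuler. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423, 2025.
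- Wu, Hu. Suppression and stabilisation of noise. *Internat. J. Control*, 2009.
- Xu, Li, Zhu, Zhang. Understanding and stabilizing GANs' training dynamics using control theory. *ICML*, 2020.

## Appendix A: Proofs of Theorems 4.3 and 5.1

**Theorem 4.3.** Since $A$ is skew-symmetric, $|Tx|^2=|x|^2+h^2|Ax|^2$. Under (2),

$$\mathbb E\big[|X_{k+1}|^2\mid\mathcal F_k,\xi_k\big]=(1-r)|T_0X_k|^2+r(1+\alpha\xi_k)^2|TX_k|^2\le\Theta_1(\alpha\xi_k)|X_k|^2 .$$

So $|X_k|^2/\prod_{j<k}\Theta_1(\alpha\xi_j)$ is a nonnegative supermartingale and is almost surely bounded. The strong law gives part 1.

Let $\vartheta(\eta)=1-r+r(1+\eta)^2$. Then

$$\vartheta(\eta)\vartheta(-\eta)=1+2r(1-2r)\eta^2+r^2\eta^4. \tag{3}$$

By symmetry, $\frac12\mathbb E\log\vartheta(\alpha\xi)\le\frac14\big(2r(1-2r)\alpha^2+3r^2\alpha^4\big)$. Taking $r\alpha^2=(2r-1)/3$ and using $\Theta_1\le(1+h^2)\vartheta$ gives part 2.

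If $r\le1/2$, then (3) is at least $1$. Hence $\mathbb E\log\vartheta(\alpha\xi)\ge0$, with equality at $\alpha=0$. For exact gradients $\Theta_a=b^2\vartheta$, and for sampled gradients $\Theta_a>\vartheta$ except at $\eta=-1$. This gives part 3. ∎

**Theorem 5.1.** Each pair $(\phi_i,\theta_i)$ follows the system with $m=1$, so take $m=1$ and $|X_0|=1$. At $h=0$,

$$|X_1|^2=1+w(2\alpha\xi+\alpha^2\xi^2),\qquad w=|\chi_0\odot X_0|^2 .$$

Here $\mathbb Ew=r$ and $\mathbb Ew^2\ge r^2+r(1-r)/2$. The polynomial $Q(y)=y-y^2/2+y^3/3$ dominates $\log(1+y)$. Uniformly in $X_0$ and $\alpha,h\le1$,

$$\mathbb E\,Q(|X_1|^2-1)=\alpha^2\,\mathbb E(w-2w^2)+O(\alpha^4+h)\le-r^2\alpha^2+O(\alpha^4+h).$$

Choose $\alpha$ and then $h_0$ to make this negative. The variables $Q(|X_{k+1}|^2/|X_k|^2-1)$ have bounded conditional variance, so the martingale strong law finishes the proof. ∎

## Appendix B: Proof of Proposition 6.2

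Let $\nu$ be the symmetrization of the given measure. The nonzero blocks of $A^{2l}$ are $(-1)^lUD^{2l}U^\top$ and $(-1)^lU'D^{2l}U'^\top$. Up to sign, those of $A^{2l+1}$ are $UD^{2l+1}U'^\top$ and its transpose.

A diagonal entry of $UD^{2l}U^\top$ is $\langle x,D^{2l}x\rangle$, with $x$ uniform on the sphere. Its mean is within $1/m$ of $\int\omega^{2l}d\nu$. By polarization, an off-diagonal entry is half the difference of two such forms. An entry of $UD^{2l+1}U'^\top$ is $\langle x,D^{2l+1}x'\rangle$, with $x,x'$ independent and uniform.

Each form is $2$-Lipschitz in $x$. By concentration on the sphere, it deviates from its mean by more than $m^{-1/3}$ with probability $O(e^{-cm^{1/3}})$. A union bound and Borel–Cantelli complete the proof. ∎

## Appendix C: Proof of Theorem 6.3

Write $\Theta=\Theta_a$, $\Lambda=\Lambda(a)$, $\lambda=\Lambda-\varepsilon$ and $F_k=\log|X_k|-\lambda k$. We prove that $F_k\to\infty$.

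For use in Corollary 6.5, we allow an extra $\mathcal G_k$-measurable term $e_k$ in (1), with $|e_k|\le|X_k|/n$. Thus

$$X_{k+1}=T_0X_k+u_k+e_k,\qquad u_k=\chi_k\odot(T-T_0)X_k+\zeta_k .$$

The input $u_k$ vanishes outside the batch. Also $|Tx|\ge b|x|$ and $|T_0x|\ge b_0|x|$. By scaling, we take $X_0$ to be an $\mathcal F_0$-measurable unit vector. Constants never depend on $n$, $X_0$ or the controller, and $n$ is always sufficiently large.

Let $B_l=A^l-\nu_lI$. Choose integers $s=s_n\to\infty$, with $s\le n^{1/4}$, so slowly that

$$\mu:=\max_{l\le s}\max_{i,j}|(B_l)_{ij}|\quad\text{satisfies}\quad s^2\mu\sqrt{\log n}\to0 .$$

A vector is *$j$-sparse* if it has at most $j$ nonzero entries. Let $d_j(x)$ be the distance from $x$ to the $j$-sparse vectors. Then $d_{j+j'}(x+x')\le d_j(x)+d_{j'}(x')$ and $d_j(x)\le\|x\|_1/\sqrt j$. Call step $k$ *$\gamma$-spread* if $d_s(u_k)>\gamma$.

### C.1 One Step Loses Little

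**Lemma C.1.** There is $K$ with $\mathbb E[((F_{k+1}-F_k)^-)^2\mid\mathcal G_k]\le K^2$. Hence, for any random time $\tau\le L$ and any event $H$,

$$\mathbb E[F_\tau^-\mathbf 1_H]\le KL\sqrt{\mathbb P(H)}. \tag{4}$$

*Proof.* A centered real Gaussian $Z$ of any variance has density at most $1/(4|x|)$ at $x\ne0$. Together with symmetry, this gives $\mathbb P(|1+Z|\le t)\le t$ for $0\le t<1$. So $(\log|1+Z|)^-$ has second moment at most $2$.

Let $P$ be a coordinate projection and $y=(I+hPA)x$. Then $(I+hPAP)x=y-hPA(I-P)y$. Since $PAP$ is skew-symmetric, $|x|\le(1+h)|y|$.

It follows that $X_{k+1}=y_k+\zeta_k$, where $y_k$ is $\mathcal G_k$-measurable and $|y_k|\ge|X_k|/(2+2h)$. Projecting on $y_k$ gives $|X_{k+1}|\ge|y_k||1+Z|$ with $Z$ conditionally centered Gaussian. This proves the first claim. Minkowski's and the Cauchy–Schwarz inequalities give (4). ∎

### C.2 Sparse Inputs Cannot Hold the State

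**Lemma C.2.** There are constants $J,\gamma,c>0$ and $G\ge1$, a stopping time $1\le\sigma\le J$, and an event $E\in\mathcal F_\sigma$ on which some step $k<J$ is $\gamma$-spread, such that

$$G\,\mathbb P(E)+\mathbb E\big[\min(F_\sigma,1)\mathbf 1_{E^c}\big]\ge c. \tag{5}$$

*Proof for exact gradients.* Put $\rho=e^\lambda$, $S=\rho T^{-1}$ and $q=\rho/b$. Since $\Lambda\le\log b$, we have $\|S\|\le q<1$. The rescaled state $Y_k=\rho^{-k}X_k$ satisfies

$$Y_{k+1}=S^{-1}Y_k+w_k,\qquad w_k=\rho^{-k-1}(\zeta_k+e_k). \tag{6}$$

Let $c_0=(1/q-1)/2$, $R=1+c_0$ and $W=R(1+(1+h)/\rho)$. Let $0<\delta\le c_0/8$, to be fixed at the end.

*An analytic fact.* The measure $\nu$ is the limiting spectral distribution of $-\mathrm iA$, so it is supported in $\{|\omega|\ge a\}$. Hence $z(\omega)=\rho/(1+\mathrm ih\omega)$ maps its support to an infinite subset of $\{|z|\le q\}$. There is $\kappa>0$ such that every polynomial $Q$ with coefficients bounded by $2W$ satisfies

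$$\int|Q(z(\omega))|^2d\nu\le\kappa^2\ \Longrightarrow\ |Q(0)|\le\delta. \tag{7}$$

Otherwise, a coefficientwise limit of counterexamples would be analytic in the unit disc, nonzero at $0$, and zero on that infinite set. This contradicts the identity theorem.

Choose $J$ and $0<\gamma'\le\delta/2$ with $2Rq^{J-1}+2\gamma'/(1-q)\le\kappa/2$. Call $w$ *admissible* if $|w|\le W$ and $d_s(w)\le\gamma'$. Consider all sequences of $J$ admissible inputs that drive (6) from $Y_0$ to a point with $|Y_J|\le R$. Let $\mathcal K$ be the compact set of their first terms.

*The set $\mathcal K$ has diameter at most $2\delta$.* Two such sequences satisfy $|\sum_{l<J}S^l(w_l-w_l')|\le2Rq^{J-1}$. Let $x_l$ be the difference of the best $s$-sparse approximations of $w_l$ and $w'_l$. Then $|x_l|\le2W$ and $|\sum_lS^lx_l|\le\kappa/2$.

For $2s$-sparse $x,x'$ and $j\le s$, we have $|\langle x,B_jx'\rangle|\le2s\mu|x||x'|$. Approximate each $(S^\top)^lS^{l'}$ in operator norm by polynomials in $A$, which can be done uniformly in $n$. This gives

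$$\Big|\sum_lS^lx_l\Big|^2=\int\Big|\sum_lz(\omega)^lx_l\Big|^2d\nu+o(1),$$

uniformly over the two sequences. If $x_0\ne0$, apply (7) to $Q(z)=\sum_l\langle x_l,x_0/|x_0|\rangle z^l$ to get $|x_0|\le\delta$. Hence $|w_0-w_0'|\le\delta+2\gamma'\le2\delta$.

*The noise rarely hits $\mathcal K$.* For the actual inputs, let $H=\{|Y_1|<R,\ w_0\in\mathcal K\}$. On $H$ we have $|w_0|>1/q-R=c_0$. Condition on $\mathcal G_0$. If $\mathcal K$ has no point of norm above $c_0$, then $H$ is impossible. Otherwise, project on the direction of such a point. The event $H$ puts the projection of $\zeta_0/\rho$ in a fixed interval of length $4\delta$ at distance at least $c_0/2$ from zero. The density bound in Lemma C.1 gives $\mathbb P(H)\le2\delta/c_0$.

Set $\sigma=1$ on $H$. Otherwise let $\sigma$ be the first time that $|Y_k|\ge R$, capped at $J$. Let $E=H^c\cap\{\max_{k\le J}|Y_k|<R\}$. On $E$, all $J$ inputs have norm at most $W$, yet $w_0\notin\mathcal K$. So $d_s(w_k)>\gamma'$ for some $k<J$, and that step is $\gamma$-spread for $\gamma=\frac12\gamma'\min(1,\rho^J)$.

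Outside $E\cup H$ we have $F_\sigma\ge\log R$. With $G=1$, the left side of (5) is therefore at least

$$(1-\mathbb P(H))\min(1,\log R)-K\sqrt{\mathbb P(H)}.$$

This is bounded below by a positive constant when $\delta$ is small.

*Proof for sampled gradients.* Put $g_k=hAX_k$, so that $u_k=\chi_k\odot g_k+\zeta_k$. For a fixed $x\neq0$, the ratio $|\chi_k\odot x|^2/|x|^2$ lies in $[0,1]$ and has mean $r$. It is therefore at least $r/2$ with probability at least $r/2$. We claim that

$$\mathbb P\big(d_s(u_k)\ge\sqrt{r/2}\;d_{s^2}(g_k)\mid\mathcal F_k\big)\ge r/5. \tag{8}$$

With probability $1-o(1)$, the batch contains at least $2s$ of the $s^2$ largest entries of $g_k$. Applying the observation above to the remaining entries gives $d_{2s}(\chi_k\odot g_k)\ge\sqrt{r/2}\,d_{s^2}(g_k)$ with probability at least $r/2-o(1)$. Since $2d_{2s}(x)\le d_s(x+\zeta)+d_s(x-\zeta)$, the symmetry of $\zeta_k$ proves (8).

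The same observation and symmetry give $\mathbb P(|u_0|\ge c_1\mid\mathcal F_0)\ge r/4$, where $c_1=ah\sqrt{r/2}$.

Put $\gamma'=\gamma\sqrt{2/r}$. If $d_{s^2}(g_0)>\gamma'$, then (8) applies to step $0$. Suppose instead that $d_{s^2}(g_0)\le\gamma'$, that $|u_0|\ge c_1$, and that step $0$ is not $\gamma$-spread. Then $u_0$ is within $\gamma$ of an $s$-sparse vector $w$. Since $\|Aw\|_\infty\le\mu\sqrt s|w|$, we have $d_{2s^2}(Aw)\ge a|w|/2$. As $g_1-g_0=hA(u_0+e_0)$,

$$d_{s^2}(g_1)\ge\tfrac12ah(c_1-\gamma)-h\gamma-h/n-\gamma'>\gamma'$$

for a small constant $\gamma$. Now (8) applies to step $1$.

So the event $E$ that step $0$ or step $1$ is $\gamma$-spread has probability at least $r^2/20$. By (4), inequality (5) holds with $\sigma=J=2$, $c=1$ and $G=20(2K+1)/r^2$. ∎

### C.3 Spread Inputs Create a Test Vector

Define

$$\Psi=\{\psi:\ |\psi|\le1,\ \|A^l\psi\|_\infty\le s^{-1/4}\text{ for }0\le l\le s\},\qquad \|x\|_*=\max_{\psi\in\Psi}\langle\psi,x\rangle .$$

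**Lemma C.3.** With probability $1-o(1)$ over a batch $\chi$, every $u$ supported on the batch satisfies $d_s(u)\le C_r\|u\|_*$, where $C_r=3/\sqrt{1-r}$.

*Proof.* Any two columns $v,v'$ of the matrices $B_0,\dots,B_s$ satisfy $\sum_i(v_iv_i')^2\le4\mu^2$. There are at most $n^4$ pairs. By Hoeffding's inequality, with probability at least $1-2n^{-4}$ all pairs satisfy

$$\Big|\sum_i(\chi_i-r)v_iv_i'\Big|\le4\mu\sqrt{\log n}. \tag{9}$$

Assume (9), and let $\|u\|_*=1$. By polarity, the unit ball of $\|\cdot\|_*$ is the convex hull of the Euclidean unit ball and the columns of $\pm s^{1/4}A^l$, $l\le s$. Hence

$$u=u'+\sum_lA^lw_l,\qquad |u'|\le1,\qquad\sum_l\|w_l\|_1\le s^{1/4}.$$

Write $u=u'+w+g$, with $w=\sum_l\nu_lw_l$ and $g=\sum_lB_lw_l$. Then $\|w\|_1\le s^{1/4}$ and $\|w\|_1\|g\|_\infty\le\mu\sqrt s=o(1)$. By (9), $|(1-\chi)\odot g|^2=(1-r)|g|^2+o(1)$. Since $u$ vanishes outside the batch,

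$$1\ge|(1-\chi)\odot(w+g)|^2\ge(1-r)|g|^2-o(1).$$

Therefore $d_s(u)\le|u'|+|g|+\|w\|_1/\sqrt s\le C_r$. ∎

### C.4 A Test Vector Certifies Growth

**Lemma C.4.** Given $J,\gamma,G$, there are $c_2>0$ and $L_0\ge 2J$ with the following property. For fixed $L\ge L_0$ and $V$, uniformly over controllers with $\operatorname{tr}\Sigma_k\le V$ for all $k$,

$$\mathbb P(\text{some step }k<J\text{ is }\gamma\text{-spread and }F_L<G)\le(J+1)e^{-c_2L}+o(1).$$

*Proof.* For uniformity, it suffices to treat an arbitrary sequence of initial states and controllers indexed by $n$. We write $O_P(1)$ for tight quantities and $o_P(1)$ for those tending to zero in probability. For $k\le L$, both $|X_k|$ and $|\zeta_k|$ are $O_P(1)$, and $|e_k|=o_P(1)$.

Call a random vector $p$ *flat* if $|p|=O_P(1)$ and $\|A^lp\|_\infty=o_P(1)$ for each fixed $l$. Elements of $\Psi$ are flat. Linear combinations with tight coefficients preserve flatness. By polynomial approximation, so do $T^\top$ and $T^{-\top}$.

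*Masking.* Let $p$ and $y$ be $\mathcal F_k$-measurable, with $p$ flat and $|y|=O_P(1)$. Then

$$\chi_k\odot p\ \text{ is flat},\qquad\langle\chi_k\odot p,y\rangle=r\langle p,y\rangle+o_P(1). \tag{10}$$

To see this, put $p'=(\chi_k-r)\odot p$. The conditional variance of $\langle p',y\rangle$ is at most $\|p\|_\infty^2|y|^2$. Also

$$\mathbb E\big[\|A^lp'\|_4^4\mid\mathcal F_k\big]\le3\sum_i\Big(\sum_j(A^l)_{ij}^2p_j^2\Big)^2\le3\|p\|_\infty^2|p|^2 .$$

*Initialization.* Put $\gamma_1=\gamma/(3C_r)$ and

$$H_j=\{\max(\|X_j\|_*,\|T_0X_j\|_*)>\gamma_1\}\in\mathcal F_j .$$

Recall that $u_k=X_{k+1}-T_0X_k-e_k$. By Lemma C.3, a $\gamma$-spread step $k$ implies $H_k\cup H_{k+1}$, outside an event of probability $o(1)$. It therefore suffices to bound $\mathbb P(H_j,\ F_L<G)$ for each $j\le J$. All statements below are made on $H_j$.

Choose measurably a maximizer $\psi\in\Psi$ for the larger of the two norms. Set $\psi_j=\psi$ or $\psi_j=T_0^\top\psi/(1+h)$ accordingly, and put $v_j=\langle\psi_j,X_j\rangle\ge\gamma_1/(1+h)$.

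*Propagation.* For $j\le k\le L$ we construct $\mathcal F_k$-measurable $\psi_k$ and $v_k>0$, with $v_k$ and $1/v_k$ tight, such that

$$\psi_k\text{ is flat},\qquad|\psi_k|\le1+o_P(1),\qquad\langle\psi_k,X_k\rangle=v_k+o_P(1). \tag{11}$$

Given (11), the vectors $p_0=b_0T_0^{-\top}\psi_k$ and $p=bT^{-\top}\psi_k$ are flat and have norm at most $|\psi_k|$. Define

$$\eta_k=\frac{\langle p,\zeta_k\rangle}{rb\,v_k},\qquad v_{k+1}=v_k\sqrt{\Theta(\eta_k)},$$

$$\psi_{k+1}=\frac{b_0(1-\chi_k)\odot p_0+b(1+\eta_k)\,\chi_k\odot p}{\sqrt{\Theta(\eta_k)}} .$$

The variable $\eta_k$ is tight, and it is centered Gaussian given $\mathcal G_k$. Since $\Theta\ge1-r$, both $v_{k+1}$ and $1/v_{k+1}$ are tight, and $\psi_{k+1}$ is flat by (10). The two terms in its numerator have disjoint supports, so (10) gives $|\psi_{k+1}|^2\le|\psi_k|^2+o_P(1)$. Because $\zeta_k$ is supported on the batch, (10) also gives

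$$\langle(1-\chi_k)\odot p_0,X_{k+1}\rangle=(1-r)b_0v_k+o_P(1),$$

$$\langle\chi_k\odot p,X_{k+1}\rangle=rb(1+\eta_k)v_k+o_P(1).$$

Combining these proves (11) at $k+1$. In particular, $|X_L|\ge v_L-o_P(1)$.

*Growth of $v_k$.* There is $N_0\ge\Lambda+1$ such that

$$\mathbb E\min\big(\tfrac12\log\Theta(\alpha\xi),N_0\big)\ge\Lambda-\varepsilon/4\qquad\text{for all }\alpha\ge0.$$

Indeed, truncation at $\Lambda+1$ suffices for all large $\alpha$, and the remaining bounded range is handled by uniform integrability.

The variables $\min(\frac12\log\Theta(\eta_k),N_0)$ therefore have conditional mean at least $\Lambda-\varepsilon/4$. They lie in $[\frac12\log(1-r),N_0]$. By Azuma's inequality, for $L\ge2J$ and outside an event of probability $e^{-c_2L}$,

$$\log v_L\ge\log\frac{\gamma_1}{1+h}+(\Lambda-\varepsilon/2)(L-j).$$

The right side exceeds $\lambda L+G+1$ for all $L\ge L_0$. Neither $c_2$ nor $L_0$ depends on $V$. ∎

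### C.5 Completing the Proof

Take $J,\gamma,c,G$ from Lemma C.2. We choose $L$, $N$, $V$ and $m_0$, in that order.

*Bounded noise.* Suppose $\operatorname{tr}\Sigma_k\le V$ for all $k$. Let $\bar\tau=L$ on $E$ and $\bar\tau=\sigma$ otherwise. With $p'=\mathbb P(E,\ F_L<G)$, inequalities (4) and (5) give

$$\mathbb E\min(F_{\bar\tau},G)\ge c-Gp'-KL\sqrt{p'}\ge c/2. \tag{12}$$

By Lemma C.4, the last inequality holds for one $L$ independent of $V$, provided $m\ge m_0(V)$.

*Arbitrary noise.* Let $k_*$ be the first $k$ with $\operatorname{tr}\Sigma_k>V$. Setting $\zeta_k=e_k=0$ for $k\ge k_*$ gives a process to which (12) applies. Let $\bar\tau$ be its stopping time, and put

$$\tau=\min(\bar\tau,k_*+1),\qquad H=\{k_*<\bar\tau\},\qquad p=\mathbb P(H).$$

Outside $H$, the two processes agree up to time $\tau=\bar\tau$.

A centered Gaussian vector satisfies $\mathbb E|\zeta|^4\le3(\mathbb E|\zeta|^2)^2$. On the event $\{k_*=k<\bar\tau\}\in\mathcal G_k$, the Paley–Zygmund inequality and symmetry therefore give

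$$\mathbb P(|X_{k+1}|^2\ge V/2\mid\mathcal G_k)\ge1/24 .$$

Given $N>24G$, choose $V$ with $\frac12\log(V/2)\ge N+|\lambda|L$. By (4) and (12),

$$\mathbb E\min(F_\tau,N)\ge\frac c2+p\Big(\frac N{24}-G\Big)-KL\sqrt p\ \ge\ \frac c2-\frac{K^2L^2}{4(N/24-G)}\ \ge\ \frac c4$$

once $N$ is large. Conditioning on an $\mathcal F_0$-event preserves all hypotheses and the stopping rule. So this bound also holds conditionally on $\mathcal F_0$.

*Iteration.* The class of controllers is invariant under rescaling and under restarting at stopping times. We obtain $0=\tau_0<\tau_1<\cdots$, with gaps at most $L$, such that each $\min(F_{\tau_{i+1}}-F_{\tau_i},N)$ has conditional mean at least $c/4$. By Lemma C.1, these variables have bounded second moments. The martingale strong law gives $\liminf_iF_{\tau_i}/i\ge c/4$.

The largest drop of $F$ within cycle $i$ has second moment at most $K^2L^2$. By Borel–Cantelli it is $o(i)$. Hence $F_k\to\infty$ almost surely.

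Finally, take exact gradients and $r\le1/2$. Enlarge each batch with independent coins, included in $\mathcal G_k$, so that each coordinate has probability $1/2$. Equation (1) is unchanged and the noise is supported on the enlarged batch. By Theorem 4.3, $\Lambda(a)$ is also unchanged. So the $m_0$ for $r=1/2$ applies. ∎

## Appendix D: Proofs of Corollaries 6.4 and 6.5

**Corollary 6.4.** Theorem 4.3 gives the upper bound. For each $a<1$, Proposition 6.2 and Theorem 6.3 show that the lower limit is at least $\Lambda(a)$. Since $\Theta_a\ge a^2\Theta_1$, we have $\Lambda(a)\ge\Lambda(1)+\log a$. Let $a\uparrow1$. The statement about the sign follows from parts 2 and 3 of Theorem 4.3. ∎

**Corollary 6.5.** Take $\varepsilon=\Lambda(a)/2$. Let $O$ be a neighborhood of $0$ on which $h|f(x)-Ax|\le|x|/n$. For each $k_0$, on the event $X_{k_0}\ne0$, start a process $X'$ at $X_{k_0}$. Drive it with the same batches and noise, and with

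$$e_k=hP_k\big(f(X'_k)-AX'_k\big)\mathbf 1\{X'_k\in O\}.$$

By Appendix C, $|X'_k|\to\infty$ almost surely. If $X_k\to0$ without hitting $0$, then $X$ coincides with one of these countably many processes from its starting time onward. That event therefore has probability zero. ∎
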